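\documentclass[sigconf,nonacm]{acmart}

\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\htitle}[1]{\vspace{1mm}\noindent\textbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof for Optimal Approximate Matrix Multiplication over Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xian, Guo, Zhang and Wang showed that the product $\bs X_W\bs Y_W^\top$ of the last $N$ columns of two streamed matrices can be approximated deterministically, with spectral error $4\epsilon\|\bs X_W\|_F\|\bs Y_W\|_F$, in $O(\frac{d_x+d_y}{\epsilon}\log R)$ space. Here $d_x,d_y$ are the column dimensions and the squared column norms lie in $[1,R]$.

We give a short, self-contained proof. Each update removes one matrix from a low-rank residual. That matrix is either heavy, and is saved, or has a flat spectrum, and is discarded. One telescoping inequality bounds the total nuclear norm removed, and both the space bound and the error bound are read off from it. The argument needs no restarts, auxiliary sketch, amortization or earlier sketching theorem, and it gives the original update time in the worst case. We also prove the accompanying space lower bound directly, from a binary code.
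\end{abstract}

\maketitle

\section{Introduction}

The correlation between two streams of vectors $\bs x_t\in\mathbb R^{d_x}$ and $\bs y_t\in\mathbb R^{d_y}$ is described by the matrix product $\sum_t\bs x_t\bs y_t^\top$. Approximate matrix multiplication (AMM) replaces this large matrix by two thin factors. When the sum runs over the entire stream, Co-occurring Directions (COD)~\cite{MMG17}, a descendant of Frequent Directions~\cite{Lib13}, achieves relative error $\epsilon$ with $O(1/\epsilon)$ columns.

Often only the last $N$ pairs are of interest. The sketch must then forget old pairs that it never stored. Yao et al.~\cite{YLCWC24} combined COD with general sliding-window frameworks, at the price of a worse dependence on $\epsilon$. For the symmetric case $\bs x_t=\bs y_t$, Yin et al.~\cite{Yin24} avoided such a loss by adapting the snapshots of Lee and Ting~\cite{LT06}. Xian et al.~\cite{XGZW25} then treated general AMM. Their main theorem gives a deterministic sketch, SO-COD, of size $O(\frac{d_x+d_y}{\epsilon}\log R)$ for squared column norms in $[1,R]$, and they accompany it with a lower bound. Yao, Chen and Chen~\cite{YCC25} obtained the same space bounds concurrently, with DS-COD.

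The proof in~\cite{XGZW25} has several parts. A primary and an auxiliary sketch are restarted in turn. The error is bounded by applying the COD theorem to two streams into which negated snapshots have been inserted, and a separate argument counts the snapshots. The running time requires a lemma on deflating the two factors, a bypass for heavy columns, and two amortization arguments. DS-COD also uses restarts and a deflation lemma. The analysis closest to ours is that of AeroSketch~\cite{Yin26}, whose authors found that the auxiliary sketch can be dropped and that the errors of single updates can be telescoped over the window. We use both observations. AeroSketch aims at faster updates and is randomized, so its proof must also control approximate singular vectors and failure probabilities. Table~\ref{tab:compare} compares the constructions.

We prove the guarantees of~\cite{XGZW25} for a pared-down sketch, which we call EOS (\underline{E}mit \underline{O}r \underline{S}hrink). It holds a residual matrix of rank below $\ell=\lceil1/\epsilon\rceil$ and spectral norm at most $\theta$. After a new pair is added, a \emph{single} subtraction restores both properties. The subtracted matrix is either a rank-one matrix of norm above $\theta$, which is emitted as a snapshot, or a matrix with $\ell$ equal singular values, which is discarded. During a window with $\sum\|\bs x_t\|_2\|\bs y_t\|_2=w$, the nuclear norms of the subtracted matrices sum to at most
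\[
\ell\theta+w,
\]
that is, what was present at the start plus what arrived. Dividing this budget by $\theta$ bounds the number of snapshots. Dividing it by $\ell$ bounds the spectral norm of everything discarded. It remains only to try $\theta\approx w/\ell$.

For unit columns one threshold suffices (Theorem~\ref{thm:norm}). For general columns we use doubling thresholds as in~\cite{Yin24,XGZW25} (Theorem~\ref{thm:main}). These two results give every guarantee of Theorems~2 and~3 of~\cite{XGZW25}: error, output size, space and update time. They concern EOS, and we make no claim about the original pseudocode. Finally, Theorem~\ref{thm:lower} implies the lower bound of~\cite[Theorem~4]{XGZW25}. Shrinking, snapshots, layers and the nuclear-norm potential all come from earlier work. Our contribution is the one-subtraction rule, the resulting reduction of the analysis to one inequality, and a lower bound built from rank-one blocks.

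\begin{table}[t]
\caption{Sliding-window AMM in $O(\frac{d_x+d_y}{\epsilon}\log R)$ space.}
\label{tab:compare}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Restarts & Snapshot search & Update bound\\
\hline
SO-COD~\cite{XGZW25} & yes & loop & amortized\\
\hline
DS-COD~\cite{YCC25} & yes & loop & amortized\\
\hline
AeroSketch~\cite{Yin26} & no & randomized & amortized\\
\hline
EOS (here) & no & one test & worst case\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notations and Basic Concepts}

We write the condensed singular value decomposition (SVD) of a matrix as $\bs H=\sum_i\sigma_i\bs u_i\bs v_i^\top$, where $i$ runs up to $\rank\bs H$ and $\sigma_1\ge\sigma_2\ge\cdots$. For $i>\rank\bs H$ we set $\sigma_i=0$. The spectral, nuclear and Frobenius norms are $\|\bs H\|_2=\sigma_1$, $\|\bs H\|_*=\sum_i\sigma_i$ and $\|\bs H\|_F=(\sum_i\sigma_i^2)^{1/2}$. Note that $\|\bs x\bs y^\top\|_*=\|\bs x\|_2\|\bs y\|_2$. Besides the triangle inequality, we use the textbook fact that the leading SVD term is a best rank-one approximation~\cite{GVL13}:
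\begin{equation}\label{eq:ey}
\|\bs H-\sigma_1\bs u_1\bs v_1^\top\|_2\le\|\bs H-\bs x\bs y^\top\|_2
\quad\text{for all }\bs x,\bs y.
\end{equation}
Throughout, $0<\epsilon\le1$ and
\[
\ell=\lceil1/\epsilon\rceil,\qquad d=d_x+d_y,\qquad r=\min(\ell,d_x,d_y).
\]
Our $r$ is the parameter $l$ of~\cite{XGZW25}. Logarithms written $\log$ are binary. From now on we write $\log 2R$ for $\log R$, so that $R=1$ is covered.

Upper bounds use the cost model of~\cite{XGZW25}. A number or timestamp occupies one word, arithmetic is exact, and the SVD of a matrix with at most $k$ rows and columns takes $O(k^3)$ time.

\subsection{Problem Definition}

\begin{definition}[AMM over a Sliding Window~\cite{XGZW25}]
Pairs $(\bs x_t,\bs y_t)$ arrive at times $t=1,2,\dots$. At time $T\ge N$ the window is $W=\{T-N+1,\dots,T\}$, and $\bs X_W,\bs Y_W$ have columns $\bs x_t,\bs y_t$ for $t\in W$. An algorithm is an \emph{$\alpha$-approximation} if at each such time it can return $\bs A,\bs B$, with at most $N$ columns each, such that
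\[
\|\bs X_W\bs Y_W^\top-\bs A\bs B^\top\|_2\le\alpha\,\|\bs X_W\|_F\|\bs Y_W\|_F .
\]
\end{definition}

The \emph{mass} of the window is $w=\sum_{t\in W}\|\bs x_t\|_2\|\bs y_t\|_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
w/\ell\le\epsilon\,\|\bs X_W\|_F\|\bs Y_W\|_F .
\end{equation}

\subsection{Co-Occurring Directions and Snapshots}

We borrow two operations, but no theorem about them. The first is \emph{shrinking}: COD keeps its rank low by reducing all singular values by the same amount, and pays for the error with nuclear norm~\cite{MMG17,LCXY21}. As in Liberty's short proof for Frequent Directions~\cite{Lib22}, we reason about the product matrix instead of its factors. The second is the \emph{snapshot}: a component that passes a threshold is taken out of the sketch and recorded with the current time. It was used for counters in~\cite{LT06} and for singular directions in~\cite{Yin24}. A similar threshold rule appears earlier in distributed matrix tracking~\cite{GPL14}.

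\section{Our Solution}

We first describe one \emph{layer} of EOS, with a fixed threshold $\theta>0$. A layer accepts columns of any norm, and its updates do not refer to the window.

\subsection{Algorithm Description}

\htitle{Sketch Structure.} A layer consists of a residual $\bs M_t\in\mathbb R^{d_x\times d_y}$, with $\bs M_0=\bs 0$, and a queue of its $3\ell$ most recent snapshots, initially empty. The residual is stored in factored form (Section~\ref{sec:fast}).

\htitle{Update Algorithm.} Algorithm~\ref{alg:update} adds the new outer product and subtracts one matrix $\bs D_t$. We say that $\bs D_t$ is \emph{emitted} in the first branch and \emph{discarded} in the second. In the second branch $\bs D_t=\bs 0$ if $\rank\bs H_t<\ell$.

\begin{algorithm}[t]
\caption{EOS: Update($\bs x_t,\bs y_t$)}
\label{alg:update}
\DontPrintSemicolon
$\bs H_t\leftarrow\bs M_{t-1}+\bs x_t\bs y_t^\top$, with SVD $\sum_i\sigma_i\bs u_i\bs v_i^\top$\;
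\eIf{$\sigma_1>\theta$}{
  $\bs D_t\leftarrow\sigma_1\bs u_1\bs v_1^\top$\tcp*[r]{emit}
  Enqueue $(\sigma_1\bs u_1,\bs v_1,t)$ and keep the newest $3\ell$ entries\;
}{
  $\bs D_t\leftarrow\sigma_\ell\sum_i\bs u_i\bs v_i^\top$\tcp*[r]{shrink}
}
$\bs M_t\leftarrow\bs H_t-\bs D_t$\;
\end{algorithm}

\htitle{Query Algorithm.} A snapshot $(\bs a,\bs b,t)$ is \emph{live} if $t\in W$. The layer returns the vectors $\bs a$ and $\bs b$ of the live snapshots in its queue as the columns of $\bs A$ and $\bs B$, or zero columns if there are none. The residual is not consulted. Each step emits at most once, so there are at most $\min(N,3\ell)$ columns.

The next lemma is the core of the paper. It refers to all matrices emitted during the window, whether or not they are still queued.

\begin{lemma}\label{lem:budget}
Consider any stream and any window $W$ of mass $w$. Let $E\subseteq W$ be the set of times in $W$ at which the layer emits. Then
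\[
|E|\le\ell+\frac w\theta
\qquad\text{and}\qquad
\Bigl\|\bs X_W\bs Y_W^\top-\sum_{t\in E}\bs D_t\Bigr\|_2\le3\theta+\frac w\ell .
\]
Moreover, $\rank\bs M_t<\ell$ and $\|\bs M_t\|_2\le\theta$ for all $t$.
\end{lemma}

Complete proofs of all statements are in Appendix~\ref{app:proofs}.

\subsection{A Fast Update Algorithm}\label{sec:fast}

We store $\bs M_t=\bs P\bs K\bs Q^\top$, where $\bs P$ and $\bs Q$ have at most $r$ orthonormal columns each, and run Algorithm~\ref{alg:update} on the small matrix $\bs K$. A Gram--Schmidt step makes room for the new pair, as in~\cite{XGZW25}. Afterwards a reflection removes the spare column, so the bases never have to be rebuilt. Such updates are standard in incremental SVD computation~\cite{Bra06,CGV03}.

\begin{lemma}\label{lem:time}
A layer can be stored in $O(d\ell)$ words and updated in $O(dr+r^3)$ worst-case time.
\end{lemma}

\htitle{Theoretical Analysis.} With unit columns every window has mass $N$, and the two lemmas settle the normalized model.

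\begin{theorem}\label{thm:norm}
If $\|\bs x_t\|_2=\|\bs y_t\|_2=1$ for all $t$, then one layer with $\theta=N/\ell$ is a deterministic $4\epsilon$-approximation. It returns at most $2\ell$ columns, uses $O(\frac{d_x+d_y}{\epsilon})$ space, and takes $O((d_x+d_y)r+r^3)$ worst-case time per update.
\end{theorem}

The corresponding result in~\cite{XGZW25} has error $8\epsilon$, and its amortized time analysis assumes $N=\Omega(r)$.

\section{General Unnormalized Model}

If the squared norms lie in $[1,R]$, the mass of the window varies within $[N,NR]$. We cover this range by powers of two.

\htitle{Multi-Layer Sketch Structure.} There is one layer for each threshold
\[
\theta_j=2^jN/\ell,\qquad j=0,1,\dots,\lfloor\log R\rfloor .
\]

\htitle{Update Algorithm.} Every layer runs Algorithm~\ref{alg:update} on every pair.

\htitle{Query Algorithm.} We return the answer of the lowest layer whose queue holds fewer than $3\ell$ live snapshots.

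\htitle{Theoretical Analysis.} The first bound of Lemma~\ref{lem:budget} shows that this rule selects a threshold of at most $w/\ell$. The second then gives the main theorem.

\begin{theorem}\label{thm:main}
Suppose that $\|\bs x_t\|_2^2,\|\bs y_t\|_2^2\in[1,R]$ for all $t$. At every time $T\ge N$, multi-layer EOS deterministically returns $\bs A,\bs B$ with fewer than $3\lceil1/\epsilon\rceil$ columns such that
\[
\|\bs X_W\bs Y_W^\top-\bs A\bs B^\top\|_2\le4\epsilon\,\|\bs X_W\|_F\|\bs Y_W\|_F .
\]
It uses $O(\frac{d_x+d_y}{\epsilon}\log 2R)$ space and $O(((d_x+d_y)r+r^3)\log 2R)$ worst-case time per update, where $r=\min(\lceil1/\epsilon\rceil,d_x,d_y)$.
\end{theorem}

\section{Space Lower Bound}

Following Datar et al.~\cite{DGIM02}, the lower bounds in~\cite{Yin24,XGZW25} use blocks whose masses grow geometrically with age. In~\cite{XGZW25} there are about $\log R$ blocks of rank $\Theta(1/\epsilon)$, and the proof invokes a packing of orthonormal frames and a streaming lower bound from~\cite{LCXY21}. We let the masses grow by a factor $1+\Theta(\epsilon)$ instead of $2$. This gives about $1/\epsilon$ times as many blocks. Each block then needs to carry only one vector, and a binary code replaces both cited results.

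\begin{theorem}\label{thm:lower}
Let $R\ge1$. Every deterministic $(\epsilon/3)$-approximation for streams with $\|\bs x_t\|_2^2,\|\bs y_t\|_2^2\in[1,R]$ requires
\[
\Omega\Bigl((d_x+d_y)\min\Bigl\{N,\ \frac{\log 2R}{\epsilon}\Bigr\}\Bigr)
\]
bits of memory.
\end{theorem}

Theorem~4 of~\cite{XGZW25} has dimensions $d_x+1$ and $d_y+1$, norm bound $R+1$, and the hypothesis $N\ge\frac1{2\epsilon}\log\frac R\epsilon$. With these parameters Theorem~\ref{thm:lower} gives its conclusion, $\Omega(\frac{d_x+d_y}{\epsilon}\log R)$. As in that paper, the lower bound counts bits and the upper bound counts words, so optimality is meant up to the word size.

\section{Conclusion}

The space and error bounds for sliding-window AMM follow from one nuclear-norm budget. A residual of rank below $\ell$ and norm at most $\theta$ can bring at most $\ell\theta$ into a window, and at the right threshold this is no more than the window's own mass. The same simple sketch has worst-case update bounds, and rank-one blocks suffice to show that its size is optimal.

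\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:budget}}

\htitle{The residual.} We show by induction that $\rank\bs M_t<\ell$ and $\|\bs M_t\|_2\le\theta$. Both hold for $\bs M_0=\bs 0$. If they hold at time $t-1$, then $\rank\bs H_t\le\ell$. Emitting replaces $\sigma_1$ by zero and shrinking replaces $\sigma_\ell$ by zero, so $\rank\bs M_t<\ell$. After shrinking, $\|\bs M_t\|_2\le\sigma_1\le\theta$. After emitting, \eqref{eq:ey} gives
\[
\|\bs M_t\|_2\le\|\bs H_t-\bs x_t\bs y_t^\top\|_2=\|\bs M_{t-1}\|_2\le\theta .
\]

\htitle{The budget.} In either branch, each singular value of $\bs H_t$ is split into two nonnegative parts, one for $\bs M_t$ and one for $\bs D_t$, with the same singular vectors. Hence
\[
\|\bs M_t\|_*+\|\bs D_t\|_*=\|\bs H_t\|_*\le\|\bs M_{t-1}\|_*+\|\bs x_t\|_2\|\bs y_t\|_2 .
\]
Summing over $t\in W$ gives
\begin{equation}\label{eq:budget}
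\sum_{t\in W}\|\bs D_t\|_*\le\|\bs M_{T-N}\|_*+w\le\ell\theta+w .
\end{equation}

\htitle{The two bounds.} An emitted matrix has $\|\bs D_t\|_*>\theta$, so \eqref{eq:budget} gives $|E|\le\ell+w/\theta$. A discarded matrix is zero or has $\ell$ equal nonzero singular values, so $\|\bs D_t\|_2=\|\bs D_t\|_*/\ell$. Summing $\bs x_t\bs y_t^\top=\bs M_t-\bs M_{t-1}+\bs D_t$ over $W$ gives
\begin{equation}\label{eq:error}
\bs X_W\bs Y_W^\top-\sum_{t\in E}\bs D_t=\bs M_T-\bs M_{T-N}+\sum_{t\in W\setminus E}\bs D_t .
\end{equation}
By \eqref{eq:budget}, the spectral norm of the right side is at most $2\theta+(\ell\theta+w)/\ell=3\theta+w/\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:time}}

Let $\bs M_{t-1}=\bs P\bs K\bs Q^\top$, where $\bs P$ and $\bs Q$ have at most $r$ orthonormal columns each (initially none). An update has three steps.

\emph{(1) Extend.} If $\bs x_t-\bs P(\bs P^\top\bs x_t)$ is nonzero, normalize it, append it to $\bs P$, and append a zero row to $\bs K$. Do the same with $\bs y_t$, $\bs Q$ and a zero column. Add $(\bs P^\top\bs x_t)(\bs Q^\top\bs y_t)^\top$ to $\bs K$. Now $\bs H_t=\bs P\bs K\bs Q^\top$. The cost is $O(dr)$.

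\emph{(2) Emit or shrink.} If $\bs K=\sum_i\sigma_i\bs p_i\bs q_i^\top$ is an SVD, then so is $\bs H_t=\sum_i\sigma_i(\bs P\bs p_i)(\bs Q\bs q_i)^\top$. We may therefore perform the subtraction on $\bs K$, in $O(r^3)$ time. Forming a snapshot $(\sigma_1\bs P\bs p_1,\bs Q\bs q_1,t)$ costs $O(dr)$.

\emph{(3) Trim.} Now $\rank\bs K=\rank\bs M_t\le r$ by Lemma~\ref{lem:budget}. If $\bs K$ has $r+1$ rows, find a unit vector $\bs z$ with $\bs z^\top\bs K=\bs 0$, in $O(r^3)$ time. Let $\bs G$ be the Householder reflection that exchanges $\bs z$ with the last coordinate vector (the identity if they coincide). Then $\bs P\bs K=(\bs P\bs G)(\bs G\bs K)$, the columns of $\bs P\bs G$ are orthonormal, and the last row of $\bs G\bs K$ is zero. Replace $\bs P,\bs K$ by $\bs P\bs G,\bs G\bs K$, and delete that row and the last column of $\bs P$. This costs $O(dr)$, because $\bs G-\bs I$ has rank at most one. Treat $\bs Q$ and the columns of $\bs K$ likewise.

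The three factors occupy $O(dr)$ words and the queue occupies $O(d\ell)$. \qed

\subsection{Proof of Theorem~\ref{thm:norm}}

Here $w=N=\ell\theta$. By Lemma~\ref{lem:budget} there are at most $2\ell$ live snapshots, so the queue holds them all, and the error is at most $4w/\ell$. Apply \eqref{eq:cs} and Lemma~\ref{lem:time}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $N\le w\le NR$, some layer $i$ has $\theta_i\le w/\ell<2\theta_i$. By Lemma~\ref{lem:budget}, it emits at most $\ell+w/\theta_i<3\ell$ snapshots during $W$. The query therefore selects a layer $j\le i$.

Layer $j$ has not evicted a live snapshot, since otherwise its queue would hold $3\ell$ newer ones, all live. Thus $\bs A\bs B^\top$ is the sum of all matrices it emitted during $W$, and Lemma~\ref{lem:budget} gives
\[
\|\bs X_W\bs Y_W^\top-\bs A\bs B^\top\|_2\le3\theta_j+w/\ell\le4w/\ell .
\]
Now \eqref{eq:cs} gives the error bound. Lemma~\ref{lem:time}, applied to the $\lfloor\log R\rfloor+1$ layers, gives the space and time bounds. \qed

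\subsection{Proof of Theorem~\ref{thm:lower}}

By symmetry, let $d_y\ge d_x$. We may assume $\epsilon\ge1/N$, because raising $\epsilon$ to $1/N$ weakens the requirement and leaves the claimed bound unchanged. Fix a unit vector $\bs e\in\mathbb R^{d_x}$.

\htitle{The code.} Two vectors of $\{\pm d_y^{-1/2}\}^{d_y}$ are at distance less than $1$ exactly when they differ in fewer than $d_y/4$ coordinates. By Hoeffding's inequality~\cite{Hoe63}, at most a fraction $\exp(-d_y/8)$ of all the vectors are that close to a given one. Greedy selection thus gives a set $C$ of at least $\exp(d_y/8)$ unit vectors with pairwise distances at least $1$. Put
\[
b=\Bigl\lfloor\min\Bigl\{\frac N2,\ \frac{\ln(1+R/2)}{4\epsilon}\Bigr\}\Bigr\rfloor .
\]
It suffices to exhibit $|C|^{\max(b,1)}$ distinct memory states. If $b=0$, feed the algorithm $N$ copies of $(\bs e,\bs c)$ for some $\bs c\in C$. Different choices give products at distance at least $N$, while the allowed error is at most $N/3$, so they give different states. Now let $b\ge1$.

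\htitle{The streams.} Set $m_0=N$ and, for $1\le i\le b$,
\[
w_i=\lceil3\epsilon m_{i-1}\rceil,\qquad m_i=m_{i-1}+w_i,\qquad n_i=\lceil w_i/R\rceil .
\]
Given $\bs c_1,\dots,\bs c_b\in C$, let block $i$ consist of $n_i$ copies of the pair $\sqrt{w_i/n_i}\,(\bs e,\bs c_i)$. The squared norms $w_i/n_i$ lie in $[1,R]$, because $w_i$ is a positive integer. Feed the blocks in the order $b,b-1,\dots,1$.

The blocks fit into one window. Indeed, $\epsilon m_{i-1}\ge1$ implies $w_i\le4\epsilon m_{i-1}$, so $m_b\le N\exp(4\epsilon b)\le N(1+R/2)$ and
\[
\sum_{i=1}^b n_i\le b+\frac{m_b-N}{R}\le N .
\]

\htitle{The states differ.} Suppose that different choices $(\bs c_i)$ and $(\bs c_i')$ lead to the same state, and let $i$ be the least index with $\bs c_i\ne\bs c_i'$. Append $N-(n_1+\dots+n_i)$ copies of one fixed pair of unit vectors to both streams. Each window now consists of blocks $i,\dots,1$ and this padding, so
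\[
\|\bs X_W\|_F^2=\|\bs Y_W\|_F^2\le N+w_1+\dots+w_i=m_i .
\]
The algorithm gives the same answer on both streams, so the two window products are within $2\epsilon m_i/3$ of each other. But their difference is $w_i\bs e(\bs c_i-\bs c_i')^\top$, whose norm is at least
\[
w_i\ge\frac{3\epsilon}{1+3\epsilon}\,m_i\ge\frac{3\epsilon}{4}\,m_i .
\]
This is a contradiction, so all $|C|^b$ states are distinct. \qed

\section{Additional Examples}

\begin{example}
Let $N=4$, $\ell=2$ and $\theta=2$, and let $\bs x_t=\bs y_t$ run through the coordinate vectors $\bs e_1,\bs e_1,\bs e_2,\bs e_1,\bs e_1,\bs e_2$ of $\mathbb R^2$. All matrices are diagonal, so we list only their diagonals. The residuals $\bs M_1,\dots,\bs M_6$ are
\[
(1,0),\ (2,0),\ (1,0),\ (2,0),\ (0,0),\ (0,1).
\]
The layer discards $\bs D_3=(1,1)$ and emits $\bs D_5=(3,0)$. At time $6$ the window product is $(2,2)$ and the answer is $(3,0)$. Their difference $(-1,2)$ equals $\bs M_6-\bs M_2+\bs D_3$, as \eqref{eq:error} states. The snapshot includes mass that arrived before the window. The term $\bs M_2$ accounts for it, which is why no restart is needed.
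\end{example}

\end{document}
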